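# Partial proximal methods with quasi distances: how one monotone sequence gives convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Garcia Moreno, Oliveira and Soubeyran for the inexact partial proximal method with a quasi distance. As in their work, the dual problem and the subproblems are solvable, the quasi distance is comparable to the norm, the errors are summable, the parameters are bounded, and the unregularized variable is bounded or controlled by a growth condition. The theorem is false as printed. We prove it under two conditions that the original proof uses without stating them: the bifunction is upper semicontinuous in its first argument, and the error in the unregularized variable tends to zero. Two examples show that neither can be dropped. The proof rests on a single nonincreasing sequence of real numbers and quotes no auxiliary result.

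## 1 Introduction

Minimization problems, variational inequalities and Nash games share a common format (Blum and Oettli, 1994), the equilibrium problem $EP(f,C)$:

$$\text{Find } u^*\in C\quad\text{such that}\quad f(u^*,u)\ge 0\quad\forall\,u\in C. \tag{1}$$

Here $C\subset\mathbf R^n$ is nonempty, closed and convex, and $f:C\times C\to\mathbf R$. Garcia Moreno et al. (2013) study it under three standing assumptions:

**P1.** $f$ vanishes on the diagonal;

**P2.** each $f(u,\cdot)$ is pseudoconvex and lower semicontinuous;

**P3.** each $f(\cdot,u)$ is upper hemicontinuous, that is, upper semicontinuous on every segment of $C$.

Their analysis relies on the dual problem $DP(f,C)$:

$$\text{Find } u^*\in C\quad\text{such that}\quad f(u,u^*)\le 0\quad\forall\,u\in C. \tag{2}$$

We write $S(f,C)$ for the solutions of (1) and $S^d(f,C)$ for those of (2).

The proximal point method of Martinet (1970) and Rockafellar (1976) was carried over to (1) by Moudafi (1999). Partial versions, which regularize only some variables, appear in Ha (1990) and Bertsekas and Tseng (1994), and for nonmonotone equilibrium problems in Konnov (2006). Garcia Moreno et al. (2013) replace the norm in Konnov's method by a quasi distance. Their main result, Theorem 3.1, concerns partially bounded sets, and their Theorem 3.2 concerns unbounded sets.

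**These two theorems cannot be proved exactly as printed.** Their proofs pass to the limit in $f(\cdot,u)$ along a sequence that need not lie on a segment, which **P3** does not allow. They also identify the limit points of the exact and inexact iterates, although the error rule controls only the regularized variable. Each gap admits a counterexample. We state the two missing conditions as **P3′** and (6) below, and under them we prove every conclusion of both theorems. We do not use **P1**, **P2**, the convexity of $C$, or a positive lower bound on the parameters.

The original proof, the only one we know, quotes a lemma of Polyak (1987) and then derives a second, squared recursion with error terms to show that the steps vanish. It is repeated in full for unbounded sets. The shortest argument we know for results of this kind is that of Svaiter (2012, Proposition 2.2, Theorems 3.1 and 4.3). He proves a quasi-Fejér convergence lemma, deduces that the progress of an exact step towards a solution tends to zero, and concludes that the steps vanish. His theorem does not cover the present case, since it needs a Hilbert norm on all the variables and a distance inequality at every point of the target set. For related work, see Pischke (2023) on Fejér monotonicity with general distances and Brito et al. (2026) on inexact proximal iterations under a condition of type (2).

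Like Svaiter, we compare distances before estimating steps. The simplification has two parts.

1. We interlace the exact and inexact distances in one nonincreasing sequence. Its limit gives their boundedness, their convergence and the vanishing of the steps, with no quasi-Fejér lemma, separate progress estimate or squared error recursion.
2. We obtain the limiting equilibrium inequality before using any compactness. The unbounded case then follows from the bounded one in one line.

The ingredients are classical. In particular, adding the tail of the error series to restore monotonicity is a standard device.

Section 2 fixes notation and assumptions. Section 3 contains the method and the whole proof. Section 4 gives the counterexamples, and Section 5 concludes.

## 2 Preliminary Results

**Definition 2.1.** *A quasi distance on a set $X$ is a function $q:X\times X\to\mathbf R_+$ that satisfies $q(x,z)\le q(x,y)+q(y,z)$, and for which $q(x,y)=q(y,x)=0$ holds exactly when $x=y$.*

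Write points of $\mathbf R^n=\mathbf R^{n_1}\times\mathbf R^{n_2}$ as $u=(x,y)$. Let $X_C$ and $Y_C$ be the projections of $C$ on the two factors, and let $q$ be a quasi distance on $\mathbf R^{n_1}$. Of the following assumptions, the first is the corrected form of **P3** and the other two are those of Garcia Moreno et al. (2013).

**P3′.** Each $f(\cdot,u)$ is upper semicontinuous on $C$.

**P4.** $S^d(f,C)\neq\emptyset$.

**P5.** For some $\alpha,\beta>0$ and all $x,x'\in X_C$,
$$\alpha\|x-x'\|\le q(x,x')\le\beta\|x-x'\|.$$

The next notions are needed only in Corollary 3.1 and in the examples.

**Definition 2.2.** *A function $h:C\to\mathbf R$ is pseudoconvex if $h(w)\ge h(u)$ implies $h(v)\ge h(w)$ whenever $w=(1-t)u+tv$ with $0<t<1$. The bifunction $f$ is monotone if $f(u,v)+f(v,u)\le0$ on $C\times C$, and pseudomonotone if $f(u,v)\ge0$ implies $f(v,u)\le0$.*

Convex functions are pseudoconvex in this sense.

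## 3 The method and its convergence

From $u^0\in C$, the method produces iterates $u^k=(x^k,y^k)$ and exact points $v^{k+1}=(\tilde x^{k+1},\tilde y^{k+1})$ such that, for $k=0,1,\dots$,

$$u^{k+1}\in C,\qquad v^{k+1}\in C_{k+1},\qquad q(x^{k+1},\tilde x^{k+1})\le\epsilon_{k+1}, \tag{3}$$

$$\epsilon_k\ge0,\qquad \sum_k\epsilon_k<\infty,\qquad 0<\lambda_k\le\lambda''<\infty. \tag{4}$$

Here $C_{k+1}$ is the set of points $v=(\tilde x,\tilde y)\in C$ with

$$f(v,u)+\frac{\lambda_k}{2}\Big(q^2(x^k,x)-q^2(\tilde x,x)-q^2(x^k,\tilde x)\Big)\ge0\qquad\forall\,u=(x,y)\in C. \tag{5}$$

As in the original theorems, these sets are assumed nonempty. Rules (3)–(5) do not relate $y^k$ to $\tilde y^k$, so we also require

$$\|y^k-\tilde y^k\|\to0. \tag{6}$$

The errors in (6) need not be summable.

### 3.1 The method on partially bounded sets

The sets of limit points of $\{u^k\}$, $\{x^k\}$ and $\{y^k\}$ are written $\omega(u^0)$, $\omega(x^0)$ and $\omega(y^0)$.

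**Lemma 3.1.** *Let (3)–(5) hold and let $u^*=(x^*,y^*)\in S^d(f,C)$. Then $q(x^k,x^*)$ converges, and*

$$\liminf_{k\to\infty}f(v^k,u)\ge0\qquad\forall\,u\in C. \tag{7}$$

*Proof.* Put
$$a_k=q(x^k,x^*),\qquad b_k=q(\tilde x^{k+1},x^*),\qquad d_k=q(x^k,\tilde x^{k+1}),\qquad r_k=\sum_{j>k}\epsilon_j .$$
Since $f(v^{k+1},u^*)\le0$, taking $u=u^*$ in (5) gives $d_k^2\le a_k^2-b_k^2$, so $b_k\le a_k$. By (3) and the triangle inequality, $a_{k+1}\le\epsilon_{k+1}+b_k$. Hence

$$a_0+r_0\ \ge\ b_0+r_0\ \ge\ a_1+r_1\ \ge\ b_1+r_1\ \ge\ \cdots\ \ge\ 0. \tag{8}$$

As $r_k\to0$, the sequences $a_k$ and $b_k$ have the same finite limit. Therefore $d_k\to0$.

Now fix $u=(x,y)\in C$. The numbers $c_k=q(\tilde x^{k+1},x)\le b_k+q(x^*,x)$ are bounded, and $q(x^k,x)\le d_k+c_k$. Thus (5) gives

$$-f(v^{k+1},u)\le\frac{\lambda_k}{2}\Big((d_k+c_k)^2-c_k^2-d_k^2\Big)=\lambda_kc_kd_k\to0. \tag{9}$$

This proves (7). ■

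The inequality in (9) is also used by Garcia Moreno et al. (2013). Sequences with property (7) are called asymptotically solving by Iusem and Sosa (2010).

**Theorem 3.1.** *Assume* **P3′**, **P4** *and* **P5**. *Let $\{u^k\}$ satisfy (3)–(6), and let $Y_C$, or merely $\{y^k\}$, be bounded. Then:*

1. *$\emptyset\ne\omega(u^0)\subset S(f,C)$;*
2. *if $S(f,C)=S^d(f,C)$, then $\{x^k\}$ converges to a point $\bar x$, and $(\bar x,y')\in S(f,C)$ for every $y'\in\omega(y^0)$.*

*Proof.* By **P4**, Lemma 3.1 and **P5**, the sequence $\{x^k\}$ is bounded, so $\omega(u^0)\neq\emptyset$. Let $u^{k_j}\to\bar u=(\bar x,\bar y)$. From $\|x^k-\tilde x^k\|\le\epsilon_k/\alpha$ and (6) we get $v^{k_j}\to\bar u$. So $\bar u\in C$, and **P3′** and (7) give

$$f(\bar u,u)\ge\limsup_{j\to\infty}f(v^{k_j},u)\ge0\qquad\forall\,u\in C. \tag{10}$$

This proves assertion 1.

If $S(f,C)=S^d(f,C)$, Lemma 3.1 applies to $\bar u$, so $q(x^k,\bar x)$ converges. Its limit is $0$, because $q(x^{k_j},\bar x)\le\beta\|x^{k_j}-\bar x\|$. By **P5**, $x^k\to\bar x$, and hence $\{\bar x\}\times\omega(y^0)=\omega(u^0)\subset S(f,C)$. ■

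### 3.2 The method on unbounded sets

Following Konnov (2006), Garcia Moreno et al. (2013) replace the boundedness of $Y_C$ by a growth condition:

**P6.** Each $u^*=(x^*,y^*)\in S^d(f,C)$ admits $\sigma>0$ with $f(u,u^*)\le-\sigma\|y-y^*\|^2$ for all $u=(x,y)\in C$.

**Theorem 3.2.** *Assume* **P3′** *and* **P4**–**P6**, *and let $\{u^k\}$ satisfy (3)–(6). Then all dual solutions have the same second component $y^*$, and:*

1. *$y^k\to y^*$, $\omega(x^0)\ne\emptyset$ and $\omega(x^0)\times\{y^*\}\subset S(f,C)$;*
2. *if $S(f,C)=S^d(f,C)$, then $\{u^k\}$ converges to a point of $S(f,C)$.*

*Proof.* For any dual solution $u^*=(x^*,y^*)$, **P6** and (7) give
$$\sigma\limsup_{k\to\infty}\|\tilde y^k-y^*\|^2\le-\liminf_{k\to\infty}f(v^k,u^*)\le0 .$$
By (6), $y^k\to y^*$. So $y^*$ is unique, $\{y^k\}$ is bounded, and Theorem 3.1 gives the rest. ■

This completes the proof of both theorems. We now record what survives when one of the two corrections is omitted.

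**Remark 3.1.** *Suppose that (6) is dropped, with $Y_C$ bounded in Theorem 3.1. Both proofs apply unchanged to $(x^k,\tilde y^k)$ in place of $u^k$. Thus the conclusions on $\{x^k\}$ hold under the printed error rule, and (6) serves only to pass from $\tilde y^k$ to $y^k$. Under* **P4** *and* **P6** *we always have $\tilde y^k\to y^*$, so (6) is then necessary and sufficient for $y^k\to y^*$.*

For monotone bifunctions, hemicontinuity is enough. The argument is Minty's classical one; compare Iusem et al. (2009).

**Corollary 3.1.** *If $f$ is monotone, Theorems 3.1 and 3.2 hold with* **P1**–**P3** *in place of* **P3′**.

*Proof.* Assumption **P3′** was used only in (10), to show that $\bar u\in S(f,C)$. Lower semicontinuity, monotonicity and (7) give
$$f(w,\bar u)\le\liminf_{j\to\infty} f(w,v^{k_j})\le-\limsup_{j\to\infty} f(v^{k_j},w)\le0\qquad\forall\,w\in C.$$
For $u\in C$ and $0<t<1$, put $w_t=(1-t)\bar u+tu$. Then $f(w_t,w_t)=0\ge f(w_t,\bar u)$, so $f(w_t,u)\ge0$ by pseudoconvexity. Letting $t\to0$ and using **P3**, we get $f(\bar u,u)\ge0$. ■

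## 4 Examples: Why the two corrections cannot be dropped

In both examples $C$ is compact, $q$ is the Euclidean distance, $\lambda_k=1$ and $\epsilon_k=0$. Each satisfies all the printed hypotheses of Theorems 3.1 and 3.2 of Garcia Moreno et al. (2013), including $S(f,C)=S^d(f,C)$. Each violates both assertions of both theorems.

**Example 4.1 (P3′ holds, but (6) fails).** Let $C=[0,1]^2$ and $f\big((x,y),(x',y')\big)=y'-y$. This bifunction is linear and monotone, and
$$S(f,C)=S^d(f,C)=[0,1]\times\{0\}.$$
Assumptions **P1**–**P6** and **P3′** hold, with $\sigma=1$. The constant sequences $u^k=(0,1)$ and $v^k=(0,0)$ satisfy (3)–(5), since (5) reduces to $y\ge0$. But $(0,1)\notin S(f,C)$.

**Example 4.2 ((6) holds, but P3′ fails).** We start from a familiar example: the proximal iteration for a plane rotation, with square-summable step sizes $t_k$. See Brézis and Lions (1978) for the role of the condition $\sum t_k^2=\infty$. We build the step sizes into $f$, on a set so sparse that **P3** is preserved.

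*The data.* Let $D$ be the closed unit disc of $\mathbf R^2$, identified with the complex plane. Take $C=D\times\{0\}$ and omit the constant variable $y$. Put $s(x,x')=\langle ix,x'\rangle$, using the real inner product, so that $s$ is skew-symmetric. Define
$$x^0=1,\qquad x^k=\frac{x^{k-1}}{1+it_k},\qquad t_k\in\Big[\frac1{2k},\frac1k\Big].$$
The moduli $|x^k|$ strictly decrease, so these are distinct points of $D$.

We choose the $t_k$ successively so that no three points are collinear. This is possible because, as $t_k$ varies, $x^k$ describes an arc of a circle. The finitely many lines through two earlier points meet this arc in a finite set. Now let

$$f(x,x')=\begin{cases}\max\{s(x,x'),\ t_k\,s(x,x')\}&\text{if }x=x^k\text{ for some }k\ge1,\\ s(x,x')&\text{otherwise.}\end{cases}$$

*The hypotheses.* Each $f(x,\cdot)$ is convex and continuous and vanishes at $x$, which gives **P1** and **P2**. On any segment, $f(\cdot,x')$ is obtained from the continuous function $s(\cdot,x')$ by raising at most two values, which gives **P3**.

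The bifunctions $f$ and $s$ have the same sign everywhere, so $f$ is pseudomonotone. We have $s(0,\cdot)=s(\cdot,0)=0$, while $s(x,-ix)<0<s(-ix,x)$ for $x\ne0$. Hence $S(f,C)=S^d(f,C)=\{0\}$. Assumptions **P4**–**P6** follow, the last because $y$ is constant.

*The iterates.* Take $v^k=u^k=(x^k,0)$, so that (6) holds. Since $x^{k-1}-x^k=it_kx^k$, for every $x\in D$ we have
$$\tfrac12\Big(|x^{k-1}-x|^2-|x^k-x|^2-|x^{k-1}-x^k|^2\Big)=\langle x^{k-1}-x^k,\,x^k-x\rangle=-t_k\,s(x^k,x).$$
As $f(x^k,x)\ge t_k\,s(x^k,x)$, it follows that $v^k\in C_k$. Thus $\{u^k\}$ is an exact run of the method.

*The limit points.* Since $\sum t_k^2<\infty$, the moduli $|x^k|=\prod_{j\le k}(1+t_j^2)^{-1/2}$ decrease to some $\rho>0$. Step $k$ turns the point clockwise by $\arctan t_k$. These angles tend to zero and their sum diverges, so $\omega(x^0)$ is the whole circle of radius $\rho$. The sequence does not converge, and none of its limit points solves (1).

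## 5 Conclusions

Both convergence theorems of Garcia Moreno et al. (2013) hold once **P3′** and (6) are made explicit, and both fail if either condition is omitted. For monotone bifunctions, only (6) needs to be added.

The proof reduces to the monotone sequence (8) and the estimate (9). These use no property of $q$ beyond nonnegativity and the triangle inequality. Comparison with the norm, compactness and semicontinuity enter only afterwards, to produce and identify limit points. Solvability of the subproblems remains a hypothesis, as it is in the original theorems.

## References

[1] Bertsekas, D., Tseng, P., 1994. Partial proximal minimization algorithms for convex programming. SIAM Journal on Optimization 4, 551–572.

[2] Blum, E., Oettli, W., 1994. From optimization and variational inequalities to equilibrium problems. The Mathematics Student 63, 123–145.

[3] Brézis, H., Lions, P.-L., 1978. Produits infinis de résolvantes. Israel Journal of Mathematics 29, 329–345.

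[4] Brito, J. M. M., Lara, F., Yuan, J., 2026. Beyond monotone operators: Zarantonello-type surjectivity theorems and the proximal point algorithm. arXiv:2611.23997.

[5] Garcia Moreno, F., Oliveira, P. R., Soubeyran, A., 2013. Dual equilibrium problems: how a succession of aspiration points converges to an equilibrium. Preprint dated May 19, 2013. Optimization Online, optimization-online.org/2013/05/3882.

[6] Ha, C., 1990. A generalization of the proximal point algorithm. SIAM Journal on Control and Optimization 28, 503–512.

[7] Iusem, A., Kassay, G., Sosa, W., 2009. On certain conditions for the existence of solutions of equilibrium problems. Mathematical Programming 116, 259–273.

[8] Iusem, A., Sosa, W., 2010. On the proximal point method for equilibrium problems in Hilbert spaces. Optimization 59, 1259–1274.

[9] Konnov, I., 2006. Partial proximal point method for nonmonotone equilibrium problems. Optimization Methods & Software 21, 373–384.

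[10] Martinet, B., 1970. Régularisation d'inéquations variationnelles par approximations successives. Rev. Française Informat. Recherche Opérationnelle 4, 154–158.

[11] Moudafi, A., 1999. Proximal point algorithm extended to equilibrium problems. Journal of Natural Geometry 15, 91–100.

[12] Pischke, N., 2023. Generalized Fejér monotone sequences and their finitary content. arXiv:2312.01852.

[13] Polyak, B., 1987. Introduction to Optimization. Optimization Software, New York.

[14] Rockafellar, R., 1976. Monotone operators and the proximal point algorithm. SIAM Journal on Control and Optimization 14, 877–898.

[15] Svaiter, B. F., 2012. A class of Fejér convergent algorithms, approximate resolvents and the Hybrid Proximal-Extragradient method. arXiv:1204.1353.
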